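# On the Rescaling of Nonlinear and Mixed Complementarity Problems to P-Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Two functions whose components have the same signs define the same complementarity problems. This paper determines which functions on a rectangle, bounded or not, have the signs of a continuous P-function. For a continuously differentiable function, we show that the Jacobian restricted to the vanishing components is a P-matrix at every point if and only if a positive rescaling of the components makes the whole Jacobian a P-matrix everywhere. Thus the local uniqueness condition of Simsek-Ozdaglar-Acemoglu, when imposed for all bounds, is the global condition of Gale-Nikaido up to scale. For continuous functions, we give a necessary and sufficient condition in terms of single crossing along a class of paths. Uniqueness of the solution for all bounds implies this condition in dimension two and for off-diagonally antitone functions. It does not do so in dimension three or higher, even for $C^\infty$ functions.

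## 1 Introduction

Let $X\subset\mathbb R^n$ be a *rectangle*, i.e., a product of $n$ intervals of positive length, which need not be closed or bounded. Let $F:X\to\mathbb R^n$ be continuous. Given a *box* $B=[a,b]\subset X$, the *mixed complementarity problem (MCP)* asks for $x\in B$ such that
$$(y_i-x_i)F_i(x)\ge0\qquad\text{for all } y\in B \text{ and all } i. \tag{1}$$
Its solution set, $\mathrm{MCP}(F,B)$, is nonempty by Brouwer's theorem. We allow $a_i=b_i$, in which case coordinate $i$ is fixed and drops out of the problem. Replacing $B$ by $\mathbb R^n_+$ gives the *nonlinear complementarity problem (NCP)*.

Sufficient conditions for uniqueness are mainly of two kinds. Those of the first kind are global. A function $G$ is a *P-function* on $X$ if
$$\max_i\,(y_i-x_i)\big(G_i(y)-G_i(x)\big)>0\qquad\text{for all } x\ne y \text{ in } X,$$
and such a function has at most one solution on each subrectangle. By the work of Gale-Nikaido [4] and Moré-Rheinboldt [9], a continuously differentiable function on a rectangle is a P-function if its Jacobian is everywhere a P-matrix, i.e., has positive principal minors (see also [2, Proposition 3.5.9]). Weakened P-type conditions are studied by Konnov-Volotskaya [8].

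Conditions of the second kind come from index theory and restrict the Jacobian only at solutions. They go back to Saigal-Simon [13] and Kolstad-Mathiesen [7]. Simsek-Ozdaglar-Acemoglu [15] removed the strict complementarity assumption of these works by means of partial P-matrices. They illustrate their theorems with two examples, and point out that the Jacobian in the first is not a P-matrix globally.

Problem (1) depends on $F$ only through the signs of its components. The local conditions respect this, since they are unaffected when each $F_i$ is multiplied by a smooth positive function. The global conditions do not. In fact, both examples of [15] acquire a P-matrix Jacobian everywhere after such a multiplication (Section 5.1). This suggests the following question: *which complementarity problems are P-function problems written in the wrong scale?*

We answer this question in three theorems.

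- Theorem 1 treats continuously differentiable functions. The condition of [15] holds for all bounds if and only if a positive rescaling has a P-matrix Jacobian everywhere. On a compact rectangle, this is also equivalent to uniqueness for all bounds that survives small $C^1$ perturbations.
- Theorem 2 characterizes the continuous functions that have the signs of a continuous P-function.
- Theorem 3 shows that uniqueness for all bounds is enough for this when $n\le2$ or $F$ is off-diagonally antitone, and is not enough in general when $n\ge3$.

To our knowledge, the question has not been considered before. The closest earlier problem is that of convexifying a quasiconvex or pseudoconvex function (see Kannai [6] and Schaible-Zang [14]). Hadjisavvas [5] studied pseudomonotone operators up to a single positive factor, whereas we allow one factor for each component. The threshold in Theorem 3 recalls the weak and strong axioms of revealed preference, which agree for two goods (Rose [12]) but not for three (Gale [3]). The proof of Theorem 2 borrows two devices: Urysohn's construction of a function from nested level sets, as used for ordered spaces by Nachbin [10], and a min-max distance similar to the Conley barrier of Pageault [11]. Prescribing the zero set of a function that must increase along a class of curves also has a counterpart in Lorentzian geometry (Bernal-Sánchez [1]).

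Section 2 states the results. Section 3 develops the properties of paths and walls on which the continuous case rests. Section 4 contains the proofs, and Section 5 the examples.

Throughout, $\|\cdot\|$ is the largest absolute entry of a vector or matrix, and distances refer to this norm. The $i$th unit vector is $e_i$. The Jacobian $\nabla F(x)$ has rows $\nabla F_i(x)$, and $A|_J$ is the principal submatrix of $A$ with index set $J$. We write $I^F(x)=\{i\mid F_i(x)=0\}$ and abbreviate $\{x\in X\mid g(x)\le0\}$ to $\{g\le0\}$. Unless stated otherwise, neighborhoods, interiors and boundaries are relative to $X$. A function is $C^r$ on $X$ if it is $C^r$ on an open subset of $\mathbb R^n$ containing $X$.

## 2 Rescaling Results for the NCP and the MCP

We call $F$ and $G$ *sign-equivalent* if $\operatorname{sign}F_i(x)=\operatorname{sign}G_i(x)$ for all $i$ and all $x\in X$. Such functions have the same solutions on every subrectangle of $X$, and in particular the same NCP solutions when $X=\mathbb R^n_+$.

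**Assumption BU (Box Uniqueness):** For every box $B\subset X$, $\mathrm{MCP}(F,B)$ has exactly one element.

Assumption BU fails if and only if there are $x\ne y$ in $X$ with
$$(y_i-x_i)F_i(x)\ \ge\ 0\ \ge\ (y_i-x_i)F_i(y)\qquad\text{for all } i. \tag{2}$$
Indeed, two solutions on one box satisfy (2), and (2) says that $x$ and $y$ are solutions on the box they span. Hence every continuous function that is sign-equivalent to a P-function satisfies BU.

### 2.1 Differentiable Functions

In [15], a solution $x$ is *strongly non-degenerate* if $\det(\nabla F(x)|_J)>0$ for every $J\subset I^F(x)$ that contains all indices whose bounds are inactive. Requiring this for all bounds gives the following assumption.

**Assumption LP (Local P-Property):** For every $x\in X$ with $I^F(x)\neq\emptyset$, the matrix $\nabla F(x)|_{I^F(x)}$ is a P-matrix.

Clearly LP makes every solution on every box strongly non-degenerate. For the converse, given $x$ and $J\subset I^F(x)$, take a box that has $x$ as a vertex and fixes exactly the coordinates outside $J$. Then $x$ is a solution, and strong non-degeneracy gives $\det(\nabla F(x)|_J)>0$.

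**Theorem 1** Let $F$ be $C^r$ on the rectangle $X$, where $1\le r\le\infty$. The following are equivalent.

(a) $F$ satisfies Assumption LP.

(b) There are positive $C^r$ functions $\lambda_1,\dots,\lambda_n$ on $X$ such that the Jacobian of $G=(\lambda_1F_1,\dots,\lambda_nF_n)$ is a P-matrix at every point of $X$.

If $X$ is compact, they are also equivalent to the following.

(c) There is $\delta>0$ such that every $C^1$ function $\tilde F$ with $\|\tilde F-F\|\le\delta$ and $\|\nabla\tilde F-\nabla F\|\le\delta$ on $X$ satisfies Assumption BU.

The words "for all bounds" matter. The function $F(x)=\big((2x_1-1)(1-2x_2),\,1\big)$ has one solution on $[0,1]^2$, which is strongly non-degenerate, but it has three on the face $x_2=1$. The theorem of [15] for a single box therefore cannot be reduced to a global condition by rescaling.

### 2.2 Continuous Functions

Suppose that one coordinate is raised, and that each of the others may be adjusted only while its own equation holds. This leads to the following paths.

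**Definition 1** A *$k$-path* of $F$ is a continuous curve $\gamma:[s,t]\to X$, $s<t$, such that $\gamma_k(\tau)=\tau$ and, for each $j\ne k$, $\gamma_j$ is constant on every interval on which $F_j\circ\gamma$ has no zero.

**Assumption SC (Single Crossing):** For every $k$ and every $k$-path $\gamma:[s,t]\to X$,
$$F_k(\gamma(s))\ge0\quad\Longrightarrow\quad F_k(\gamma(t))>0. \tag{3}$$

The following is our main result.

**Theorem 2** A continuous function $F$ on a rectangle $X$ is sign-equivalent to a continuous P-function if and only if it satisfies Assumption SC.

Assumption SC has a local form. Property (3) holds for $\gamma$ and all its subpaths if and only if, near each zero $\tau_0$ of $F_k\circ\gamma$, this function has the sign of $\tau-\tau_0$. For the "if" part, note that a first zero after $s$ would be approached through positive values. Applying Theorem 2 locally and then globally, we obtain:

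**Corollary 1** If every point of $X$ has a box neighborhood on which $F$ is sign-equivalent to a continuous P-function, then $F$ is sign-equivalent to a continuous P-function on $X$.

It remains to compare SC with BU. Recall that $F$ is *off-diagonally antitone* if $F_i$ is nonincreasing in $x_j$ for all $j\ne i$.

**Theorem 3**

(i) Let $F$ be continuous on $X$ and satisfy Assumption BU. If $n\le2$, or if $F$ is off-diagonally antitone, then $F$ is sign-equivalent to a continuous P-function.

(ii) For every $n\ge3$, there is a $C^\infty$ function on $\mathbb R^n_+$ that satisfies Assumption BU but is not sign-equivalent to a continuous P-function on any box $[0,b]$ with $b>0$. For $n=3$, it can be chosen so that the condition in Assumption LP fails only at the origin.

## 3 Paths, Walls and Their Properties

We call $(x,y)$ a *$k$-step* if $x_k<y_k$ and, for each $j\ne k$, either $x_j=y_j$ or $F_j(x)=F_j(y)=0$. A $k$-path need not be a finite succession of $k$-steps, but monotonicity still passes from steps to paths.

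**Lemma 1** Let $\gamma$ be a $k$-path and let $h:X\to\mathbb R$ be continuous. If $h(x)\le h(y)$ for every $k$-step $(x,y)$, then $h\circ\gamma$ is nondecreasing. If the inequality is always strict, then $h\circ\gamma$ is strictly increasing.

**Proof.** Let $J(\tau)=I^F(\gamma(\tau))\setminus\{k\}$. Given a nonempty set $S$ of parameter values, choose $\tau_0\in S$ with $|J(\tau_0)|$ minimal. Let $I$ be an interval neighborhood of $\tau_0$ in the domain of $\gamma$ on which $F_j\circ\gamma$ has no zero for $j\notin J(\tau_0)\cup\{k\}$. These coordinates $\gamma_j$ are constant on $I$, and minimality gives $J(\tau)=J(\tau_0)$ on $S\cap I$. Therefore
$$(\gamma(p),\gamma(q))\text{ is a $k$-step for all } p<q \text{ in } S\cap I. \tag{4}$$

Now let $S$ be the closed set of parameter values that have no neighborhood on which $h\circ\gamma$ is nondecreasing. By continuity, $h\circ\gamma$ is nondecreasing on any interval whose interior misses $S$. Suppose $S\neq\emptyset$, and take $\tau_0$ and $I$ as above. Let $p<q$ lie in $I$. If $[p,q]$ misses $S$, then $h(\gamma(p))\le h(\gamma(q))$. Otherwise, let $p'$ and $q'$ be the least and greatest elements of $S\cap[p,q]$. By (4),
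$$h(\gamma(p))\le h(\gamma(p'))\le h(\gamma(q'))\le h(\gamma(q)).$$
Thus $h\circ\gamma$ is nondecreasing on $I$, which contradicts $\tau_0\in S$. Hence $S$ is empty.

For the second claim, apply (4) with $S$ any open interval. It shows that $h\circ\gamma$ is not constant there. **Q.E.D.**

**Lemma 2** Assumption SC implies Assumption BU.

**Proof.** We use induction on the dimension of the box $B=[a,b]$, the case of a point being trivial. Suppose $x,y\in\mathrm{MCP}(F,B)$ and $x_k<y_k$. For $\tau\in[x_k,y_k]$, let $\gamma(\tau)$ be the unique solution on the box $\{z\in B\mid z_k=\tau\}$. The graph of $\gamma$ is closed and $B$ is compact, so $\gamma$ is continuous. It runs from $x$ to $y$.

For $j\ne k$, on an interval where $F_j\circ\gamma$ has no zero, $\gamma_j$ is identically $a_j$ or identically $b_j$. So $\gamma$ is a $k$-path. By (2), $F_k(x)\ge0\ge F_k(y)$, which contradicts (3). **Q.E.D.**

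We will build a P-function by adding its level sets one at a time. The next definition describes a finite stage of this process.

**Definition 2** A *wall system* $\mathcal F=(\mathcal F_1,\dots,\mathcal F_n)$ consists of finite nonempty sets of continuous functions $X\to\mathbb R$, such that distinct members of the same $\mathcal F_i$ have no common zero. Let $W_i$ be the union of the zero sets of the members of $\mathcal F_i$. A *$k$-path of $\mathcal F$* is a continuous curve $\gamma:[s,t]\to X$ with $\gamma_k(\tau)=\tau$ such that, for $j\ne k$, $\gamma_j$ is constant on every interval on which $\gamma$ misses $W_j$. The system is *admissible* if, for every $k$, each member of $\mathcal F_k$ satisfies (3) along each $k$-path of $\mathcal F$.

Thus $F$ satisfies SC exactly when $(\{F_1\},\dots,\{F_n\})$ is admissible. If $\mathcal F$ is admissible and $f_i\in\mathcal F_i$, then every $k$-path of $f=(f_1,\dots,f_n)$ is a $k$-path of $\mathcal F$. By Lemma 2,
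$$\text{every selection } f \text{ from an admissible system satisfies BU.} \tag{5}$$

For the rest of this section, fix an admissible system $\mathcal F$ and an index $k$, and put
$$J(z)=\{j\ne k\mid z\in W_j\}.$$
A *$\delta$-staircase* is a finite polygonal path, possibly a single point, whose segments are of two types. A segment either points in the direction $+e_k$, or is parallel to $e_j$ for some $j\ne k$ and has all its points within distance $\delta$ of $W_j$.

**Lemma 3** Let $K\subset X$ be a box.

(i) For each $\eta>0$ there is $\xi>0$ such that every $\xi$-staircase in $K$ along which $x_k$ increases by at most $\xi$ has diameter at most $\eta$.

(ii) Let $\Gamma_m$ be a $\delta_m$-staircase in $K$ from $p^m$ to $q^m$, where $\delta_m\to0$, $p^m\to p$ and $q^m\to q$. Then either $p=q$ or some $k$-path of $\mathcal F$ leads from $p$ to $q$.

**Proof.** (i) Suppose not. Then there are $(1/m)$-staircases $\Gamma_m$ of diameter greater than $\eta$ along which $x_k$ increases by at most $1/m$. Passing to a subsequence, we may assume that they converge in the Hausdorff metric to a compact set $\Gamma$, on which $x_k$ is constant.

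Choose $z\in\Gamma$ with $|J(z)|$ minimal. For $j\in J(z)$, let $f_j$ be the member of $\mathcal F_j$ that vanishes at $z$. For the other indices, choose $f_j\in\mathcal F_j$ arbitrarily. Take $0<r<\eta/2$ so small that $N=\{x\in K\mid\|x-z\|\le r\}$ has the following two properties. It misses $W_j$ for $j\notin J(z)\cup\{k\}$, and for $j\in J(z)$ it contains no zero of a member of $\mathcal F_j$ other than $f_j$.

Pick $z^m\in\Gamma_m$ with $z^m\to z$. Since $\Gamma_m$ is not contained in $N$, we can follow it forward or backward from $z^m$ to a first point $y^m$ at distance $r$ from $z$. For large $m$, this piece has no segment parallel to $e_j$ with $j\notin J(z)\cup\{k\}$, because $N$ has positive distance from these $W_j$. A limit point $y$ of the $y^m$ therefore lies in $\Gamma\cap N$, differs from $z$, and satisfies $y_j=z_j$ for all $j\notin J(z)$.

We have $J(y)\subset J(z)$, so $J(y)=J(z)$ by minimality. Hence $f_j(y)=f_j(z)=0$ for $j\in J(z)$. The pair $z,y$ then satisfies (2) for $f$, contrary to (5).

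(ii) If $p_k=q_k$, then $p=q$ by (i). Let $p_k<q_k$. For $\tau\in[p_k,q_k]$, let $\gamma^m(\tau)$ be the first point of $\Gamma_m$ whose $k$th coordinate is at least $\tau$, or $q^m$ if there is none. Its $k$th coordinate is the projection of $\tau$ onto $[p^m_k,q^m_k]$.

With $\eta$ and $\xi$ as in (i), we have $\|\gamma^m(\tau)-\gamma^m(\tau')\|\le\eta$ whenever $|\tau-\tau'|\le\xi$ and $\delta_m\le\xi$. The diagonal argument of Arzelà and Ascoli then gives a subsequence converging uniformly to a continuous curve $\gamma$ with $\gamma_k(\tau)=\tau$. Part (i) also gives $\gamma(p_k)=p$ and $\gamma(q_k)=q$.

Suppose $j\neq k$ and $\gamma([s,t])$ misses $W_j$. Each point of $\Gamma_m$ between $\gamma^m(s)$ and $\gamma^m(t)$ has the same $k$th coordinate as some $\gamma^m(\tau)$ with $\tau\in[s,t]$. By (i), this piece of $\Gamma_m$ eventually lies in any given neighborhood of $\gamma([s,t])$. For large $m$ it therefore has no segment parallel to $e_j$, and so $\gamma_j(s)=\gamma_j(t)$. Thus $\gamma$ is a $k$-path of $\mathcal F$. **Q.E.D.**

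A new wall in $\mathcal F_k$ creates new $l$-paths for $l\neq k$, and these could destroy admissibility. The following property rules this out.

**Definition 3** A function $f$ is *flat at $z$* if, on some box neighborhood of $z$, it has the same sign as a continuous function that is strictly increasing in $x_k$ and does not depend on the coordinates $x_j$, $j\in J(z)$.

**Lemma 4** Let $f:X\to\mathbb R$ be continuous, have no zero in $W_k$, and be flat at each of its zeros. Then adding $f$ to $\mathcal F_k$ gives an admissible system.

**Proof.** The sets $W_j$ and $J(z)$ continue to refer to $\mathcal F$. Let $\gamma$ be an $l$-path of the new system, let $g$ belong to its $l$th family, and let $z=\gamma(\tau_0)$ be a zero of $g$. By the local form of (3), it suffices to show that $g\circ\gamma$ has the sign of $\tau-\tau_0$ near $\tau_0$.

If $f(z)\ne0$, then $g\in\mathcal F_l$, and near $\tau_0$ the curve $\gamma$ is an $l$-path of $\mathcal F$. The claim follows from admissibility.

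Suppose $f(z)=0$. Since $l\in J(z)\cup\{k\}$, the coordinates $\gamma_j$ with $j\notin J(z)\cup\{k\}$ are constant near $\tau_0$. Flatness then gives
$$\operatorname{sign}f(\gamma(\tau))=\operatorname{sign}(\gamma_k(\tau)-z_k)\qquad\text{near }\tau_0. \tag{6}$$
If $l=k$, then $g=f$ because $z\notin W_k$, and (6) is the claim.

If $l\ne k$, note that $\gamma$ misses $W_k$ near $\tau_0$. By (6), $\gamma_k$ is then locally constant wherever $\gamma_k\ne z_k$. Since $\gamma_k$ is continuous and $\gamma_k(\tau_0)=z_k$, it equals $z_k$ throughout a neighborhood of $\tau_0$. On that neighborhood $\gamma$ is an $l$-path of $\mathcal F$, and the claim again follows from admissibility. **Q.E.D.**

We next show that flat walls exist arbitrarily close to a given wall.

**Proposition 1** Let $g\in\mathcal F_k$, and let $V\subset X$ be an open set containing $\{g\le0\}$. Then there is a continuous function $f:X\to\mathbb R$, flat at each of its zeros, such that
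$$\{g\le0\}\subset\{f<0\}\subset\{f\le0\}\subset V.$$

**Proof.** We first work near one zero of $g$. Let $g(q)=0$, let $K_q\subset V$ be a box neighborhood of $q$, and put $A_q=\partial K_q\cap\{g\ge0\}$. For $x\in K_q$, define
$$\rho(x)=\inf\{\delta>0\mid\text{a $\delta$-staircase in $K_q$ leads from a point within $\delta$ of $A_q$ to }x\}.$$
If $A_q$ is empty, put $\rho\equiv1$ instead. The function $\rho$ is finite and has the following properties.

1. *It vanishes on $A_q$ and is nonincreasing in $x_k$.* This is immediate from the definition.

2. *It is 1-Lipschitz.* Given $x,y\in K_q$, let $T(w)$ be the coordinatewise projection of $w+y-x$ onto $K_q$. The map $T$ acts on each coordinate by a nondecreasing function, sends $x$ to $y$, and moves no point of $K_q$ by more than $\|y-x\|$. It therefore maps a $\delta$-staircase ending at $x$ to a $(\delta+\|y-x\|)$-staircase ending at $y$, whose initial point has moved by at most $\|y-x\|$.

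3. *It is positive at $q$.* Otherwise, since $q\notin A_q$, Lemma 3(ii) gives a $k$-path of $\mathcal F$ from a point of $A_q$ to $q$. This contradicts (3) for $g$.

4. *For $\eta>0$ and $j\neq k$, $\max(\rho,\eta)$ is constant on every segment of $K_q$ that is parallel to $e_j$ and lies within $\eta$ of $W_j$.* Indeed, any part of such a segment can be appended, in either direction, to a $\delta$-staircase with $\delta\ge\eta$.

Let $\eta=\rho(q)/3$, and choose $\sigma>0$ with $\sigma|x_k-q_k|<\eta$ on $K_q$. Define
$$f_q(x)=2\eta-\max(\rho(x),\eta)+\sigma(x_k-q_k),\qquad x\in K_q.$$
This function is continuous, strictly increasing in $x_k$, positive on $A_q$ and negative at $q$. By property 4, near any interior point $z$ of $K_q$ it does not depend on the coordinates $x_j$, $j\in J(z)$.

We now combine these functions. Put
$$O_q=\{x\in\operatorname{int}K_q\mid f_q(x)<0\},\qquad C_q=\{x\in K_q\mid f_q(x)\le0\}.$$
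We can choose the boxes and a set $Q$ of zeros of $g$ so that the sets $O_q$, $q\in Q$, cover $\{g=0\}$ and the boxes $K_q$, $q\in Q$, form a locally finite family. To see this, exhaust $X$ by compact sets $L_m\subset\operatorname{int}L_{m+1}$, with $L_m=\emptyset$ for $m\le0$. Choose each $K_q$ disjoint from every $L_m$ that does not contain $q$. Then take a finite subcover of each compact set $\{g=0\}\cap(L_m\setminus\operatorname{int}L_{m-1})$. The boxes used for this set miss $L_{m-2}$.

Let
$$O=\{g<0\}\cup\bigcup_{q\in Q}O_q,\qquad C=\{g\le0\}\cup\bigcup_{q\in Q}C_q.$$
Then $O$ is open, $C$ is closed, and $\{g\le0\}\subset O\subset C\subset V$. Define
$$f(x)=\min\{1,\operatorname{dist}(x,C)\}-\min\{1,\operatorname{dist}(x,X\setminus O)\},$$
so that $\{f<0\}=O$ and $\{f\le0\}=C$.

Let $z$ be a zero of $f$. Then $g(z)>0$, and $Q_z=\{q\in Q\mid z\in C_q\}$ is finite and nonempty. For $q\in Q_z$, the point $z$ is interior to $K_q$, since otherwise $z\in A_q$ and $f_q(z)>0$. The sets $C_q$ with $q\notin Q_z$ all miss a common neighborhood of $z$. Hence $f$ has the sign of $\min_{q\in Q_z}f_q$ near $z$. This minimum is strictly increasing in $x_k$ and does not depend on $x_j$, $j\in J(z)$, near $z$. So $f$ is flat at $z$. **Q.E.D.**

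## 4 Proofs of the Rescaling Results

Both constructions end with the same step. Let $\theta(t)=\frac14\arctan t$, so that $|\theta|<\frac12$ and $\theta'>0$. Given functions $H_i:X\to[-1,1]$, we put
$$G_i(x)=H_i(x)+\theta(x_i)H_i(x)^2. \tag{7}$$
For $|u|\le1$, the expression $u+\theta(t)u^2$ has the sign of $u$ and is strictly increasing in $u$. It is strictly increasing in $t$ unless $u=0$.

### 4.1 Proof of Theorem 1

**(a) implies (b).** Call $\delta>0$ *safe at $x$* if
$$\det(\nabla F(x)|_J+E)>0$$
for every nonempty $J\subset\{i\mid|F_i(x)|\le\delta\}$ and every matrix $E$ with $\|E\|\le\delta$. Each $z\in X$ has an open neighborhood in $\mathbb R^n$ throughout which some fixed $\delta$ is safe. Indeed, for a small neighborhood and small $\delta$, only subsets of $I^F(z)$ occur as $J$, and their determinants are positive by LP and continuity.

Let $U$ be the union of these neighborhoods. Take a locally finite smooth partition of unity $\psi_1,\psi_2,\dots$ on $U$ such that each $\psi_m$ has compact support on which some $\delta_m$ is safe. Choose $c_m>0$ with $c_m\max(\psi_m+\|\nabla\psi_m\|)\le2^{-m}\delta_m$, and put $\varepsilon=\sum_mc_m\psi_m$. Then $\varepsilon$ is smooth and positive. At each $x$, both $\varepsilon(x)$ and $\|\nabla\varepsilon(x)\|$ are at most $\max\{\delta_m\mid x\in\operatorname{supp}\psi_m\}$, which is safe at $x$.

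Let $\phi:\mathbb R\to[-1,1]$ be smooth, with $\phi(0)=0$, $\phi'>0$ on $(-1,1)$, and $\phi(s)=\operatorname{sign}s$ for $|s|\ge1$. Put $H_i=\phi(F_i/\varepsilon)$ and define $G$ by (7). The function $\hat\phi(s)=\phi(s)/s$ extends smoothly to $s=0$ and is positive. Thus $G_i=\lambda_iF_i$ with the positive $C^r$ multiplier
$$\lambda_i=\varepsilon^{-1}\,\hat\phi(F_i/\varepsilon)\,\big(1+\theta(x_i)H_i\big).$$

Fix $x$, and let $N=\{i\mid|F_i(x)|<\varepsilon(x)\}$. Differentiating (7) gives
$$\nabla G_i=\theta'(x_i)\,e_i\quad(i\notin N),\qquad \nabla G_i=\alpha_i\Big(\nabla F_i-\frac{F_i}{\varepsilon}\nabla\varepsilon+d_ie_i\Big)\quad(i\in N),$$
where
$$\alpha_i=\frac{(1+2\theta(x_i)H_i)\,\phi'(F_i/\varepsilon)}{\varepsilon}>0,\qquad d_i=\frac{\theta'(x_i)H_i^2}{\alpha_i}\ge0.$$
By safety, the rows $\nabla F_i-(F_i/\varepsilon)\nabla\varepsilon$, $i\in N$, restricted to the columns in $N$, form a P-matrix. Adding a nonnegative diagonal matrix and multiplying rows by positive numbers preserve this property (see [15, Lemma 2] for the first operation). So $\nabla G(x)|_N$ is a P-matrix. For any $J$, with the empty determinant equal to 1,
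$$\det(\nabla G(x)|_J)=\det(\nabla G(x)|_{J\cap N})\prod_{i\in J\setminus N}\theta'(x_i)>0.$$

**(b) implies (a).** For $i\in I^F(x)$, we have $\nabla G_i(x)=\lambda_i(x)\nabla F_i(x)$.

**(a) implies (c).** By compactness, one $\delta$ is safe throughout $X$. Any $\tilde F$ as in (c) then satisfies LP. By (b) and the Gale-Nikaido theorem, $\tilde F$ is sign-equivalent to a P-function, so it satisfies BU.

**(c) implies (a).** Suppose $\det(\nabla F(x)|_J)\le0$ for some nonempty $J\subset I^F(x)$. Choose $x'$ near $x$ in the Euclidean interior of $X$, and a matrix $A$ near $\nabla F(x)$ with $\det(A|_J)<0$. The function
$$\tilde F(y)=F(y)+F(x)-F(x')+(A-\nabla F(x'))(y-x')$$
can be made as $C^1$-close to $F$ as we wish. It satisfies $\tilde F(x')=F(x)$ and $\nabla\tilde F(x')=A$.

Take a box that fixes the coordinates outside $J$ at those of $x'$ and is centered at $x'$, with positive width, in the coordinates $J$. Then $x'$ is a solution with no active bound in the coordinates $J$. We use the index formula [15, Theorem 3]: if all solutions are strictly complementary and the Jacobian minors on their inactive indices are nonzero, then the signs of these minors sum to $1$. If $x'$ were the only solution, this sum would be $-1$. Hence $\tilde F$ violates BU. **Q.E.D.**

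### 4.2 Proof of Theorem 2

**Necessity.** Let $G$ be a continuous P-function that is sign-equivalent to $F$. For a $k$-step $(x,y)$, we have $(y_j-x_j)(G_j(y)-G_j(x))=0$ for all $j\ne k$. Hence $G_k(x)<G_k(y)$. By Lemma 1, $G_k$ is strictly increasing along every $k$-path, and (3) follows.

**Sufficiency.** Let $D$ be the set of rationals in $(-1,1)$. We construct continuous functions $f_i^c$, for $1\le i\le n$ and $c\in D$, with $f_i^0=F_i$ and
$$\{f_i^c\le0\}\subset\{f_i^d<0\}\qquad\text{for } c<d, \tag{8}$$
$$\{f_i^c\le0\}\subset\{F_i<c\}\ \text{ for } c>0,\qquad\{f_i^c\ge0\}\subset\{F_i>c\}\ \text{ for } c<0. \tag{9}$$
We enumerate the pairs $(i,c)$ with $c\ne0$ and treat them one at a time. At each stage, the functions defined so far will form an admissible system. This holds initially by SC.

Suppose the next pair is $(k,c)$ with $c>0$. Let $c'\ge0$ be the largest level below $c$ already treated for the index $k$, and put $g=f_k^{c'}$. Let $V$ be the intersection of $\{F_k<c\}$ with the sets $\{f_k^d<0\}$, over the finitely many levels $d>c$ already treated. Then $V$ is open, and it contains $\{g\le0\}$ by (8) and (9).

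Let $f_k^c$ be the function given by Proposition 1. Properties (8) and (9) persist. By (8), $f_k^c$ shares no zero with an earlier member of the $k$th family, so the enlarged system is admissible by Lemma 4.

The case $c<0$ reduces to this one. Replace $X$ by $-X$, each function $f(x)$ by $-f(-x)$, and each level by its negative. This preserves admissibility, (8) and (9).

Now define
$$H_i(x)=\sup\{c\in D\mid f_i^c(x)>0\},$$
with $\sup\emptyset=-1$. By (8), for $c\in D$,
$$H_i(x)>c\ \Rightarrow\ f_i^c(x)>0\ \Rightarrow\ H_i(x)\ge c,\qquad H_i(x)<c\ \Rightarrow\ f_i^c(x)<0\ \Rightarrow\ H_i(x)\le c. \tag{10}$$
For $|\alpha|<1$, the sets
$$\{H_i>\alpha\}=\bigcup_{c>\alpha}\{f_i^c>0\},\qquad\{H_i<\alpha\}=\bigcup_{c<\alpha}\{f_i^c<0\}$$
are therefore open. So $H_i$ is continuous.

If $F_i(x)>0$, then (9) gives $f_i^c(x)>0$ for small $c>0$, so $H_i(x)>0$. Similarly, $F_i(x)<0$ gives $H_i(x)<0$. If $F_i(x)=0$, then (10) with $c=0$ gives $H_i(x)=0$. The function $G$ defined by (7) is thus continuous and sign-equivalent to $F$.

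Suppose that $G$ is not a P-function, so that for some $x\ne y$,
$$(y_i-x_i)(G_i(y)-G_i(x))\le0\qquad\text{for all } i.$$
If $x_i<y_i$, the monotonicity properties of (7) imply that either $H_i(x)>H_i(y)$ or $H_i(x)=H_i(y)=0$. In the first case, choose $c_i\in D$ strictly between the two values. In the second, choose $c_i=0$. In both cases $f_i^{c_i}(x)\ge0\ge f_i^{c_i}(y)$. If $x_i>y_i$, do the same with $x$ and $y$ exchanged. If $x_i=y_i$, put $c_i=0$.

The pair $x,y$ then satisfies (2) for $(f_1^{c_1},\dots,f_n^{c_n})$. These $n$ functions all belong to one finite stage of the construction, which contradicts (5). **Q.E.D.**

### 4.3 Proof of Theorem 3(i)

By Theorem 2, it suffices to verify SC. Let $\gamma:[s,t]\to X$ be a $k$-path. By BU and (2), every $k$-step $(x,y)$ with $F_k(x)\ge0$ has $F_k(y)>0$.

If $n=1$, or if $n=2$ and the other component $F_j\circ\gamma$ has no zero, then $(\gamma(s),\gamma(t))$ is itself a $k$-step. Otherwise, for $n=2$, let $p\le q$ be the first and last zeros of $F_j\circ\gamma$. Then $\gamma_j$ is constant on $[s,p]$ and on $[q,t]$. Consecutive points among $\gamma(s),\gamma(p),\gamma(q),\gamma(t)$ are therefore equal or form a $k$-step, and (3) follows.

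Now let $F$ be off-diagonally antitone. We claim that every $k$-step $(x,y)$ has $x\le y$. Let $w$ be the coordinatewise minimum of $x$ and $y$. If $w_j<x_j$, then $w_j=y_j$, so $F_j(w)\ge F_j(y)=0=F_j(x)$. Hence the pair $w,x$ satisfies (2), and BU gives $w=x$. By Lemma 1, every coordinate of $\gamma$ is nondecreasing.

Put $x=\gamma(s)$ and $y=\gamma(t)$, and suppose $x_j<y_j$ for some $j\ne k$. Let $p$ be the last parameter value with $\gamma_j(p)=x_j$, and $q$ the first with $\gamma_j(q)=y_j$. Since $\gamma_j$ is not locally constant at $p$ or at $q$, the function $F_j$ vanishes at $\gamma(p)$ and $\gamma(q)$. As $x\le\gamma(p)$ and $\gamma(q)\le y$, with equality in coordinate $j$, we get $F_j(x)\ge0\ge F_j(y)$. If also $F_k(x)\ge0\ge F_k(y)$, then (2) would hold, contrary to BU. This proves (3). **Q.E.D.**

## 5 Examples

### 5.1 Examples for Theorem 1

For the two examples of [15], the multipliers can be written in closed form. We use the fact that a matrix with nonpositive off-diagonal entries and positive row sums is a P-matrix, being positive row diagonally dominant [15, Lemma 1].

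**Example 1** On $\mathbb R^n_+$, let
$$F_i(p)=1-d_ie^{-p_i}+\sum_{j\ne i}\frac{d_j}{s_j},\qquad s_j=1+\sum_{l\ne j}e^{p_l},\qquad d_j\ge0.$$
The Jacobian of $G_i=e^{p_i}F_i$ has nonpositive off-diagonal entries, and its $i$th row sum is $e^{p_i}\big(1+\sum_{j\ne i}d_j/s_j^2\big)>0$. It is therefore a P-matrix everywhere.

**Example 2** For $n\ge2$ and $p>0$, let
$$F_i(p)=-\frac{d_i}{p_i}+\sum_{j\ne i}\frac{d_j}{s_j},\qquad s_j=1+\sum_{l\ne j}p_l,\qquad d_j>0.$$
For $G_i=p_iF_i$, the matrix $\nabla G(p)\operatorname{diag}(p)$ has nonpositive off-diagonal entries and row sums $p_i\sum_{j\ne i}d_j/s_j^2>0$. Hence $\nabla G(p)$ is a P-matrix everywhere.

### 5.2 Example for Theorem 3

The following example proves Theorem 3(ii). Its path switches infinitely often between the zero sets of $F_1$ and $F_2$, which is impossible to detect from any one pair of points.

**Example 3** Choose smooth nondecreasing functions $u,v$ on $(0,\infty)$ with $u(2t)=2u(t)$ and $v(2t)=2v(t)$, such that
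$$u=4\text{ on }[1,1.1],\quad u=8\text{ on }[1.4,2],\qquad v=6\text{ on }[1,1.6],\quad v=12\text{ on }[1.9,2].$$
Then $u/v\in[\frac23,\frac32]$, and $u(t)/t$ and $v(t)/t$ lie in $[2,12]$. Choose also smooth functions with values in $[0,1]$ as follows:

- $\psi_1,\psi_2$ on $(0,\infty)$, with $\psi_i(2t)=\psi_i(t)$, $\psi_1=1$ on $[1.1,1.4]$, $\psi_2=1$ on $[1.6,1.9]$, and $\psi_1\psi_2=0$;
- $\chi$ on $\mathbb R$, equal to $1$ on $[2,12]$ and supported in $[\frac32,13]$;
- $\kappa$ on $\mathbb R$, equal to $1$ on $[-30,30]$ and compactly supported.

For $x_3>0$, put
$$\alpha(x)=\frac12+\kappa\Big(\frac{x_1}{x_3}\Big)\chi\Big(\frac{x_2}{x_3}\Big)\psi_1(x_3)\Big(\frac{u(x_3)}{v(x_3)}-\frac12\Big),$$
$$\beta(x)=\frac12+\kappa\Big(\frac{x_2}{x_3}\Big)\chi\Big(\frac{x_1}{x_3}\Big)\psi_2(x_3)\Big(\frac{v(x_3)}{u(x_3)}-\frac12\Big).$$
For $x_3\le0$, put $\alpha=\beta=\frac12$. Both functions are smooth on $\mathbb R^3\setminus\{0\}$ and take values in $[\frac12,\frac32]$. At each point at least one of them equals $\frac12$, so $\alpha\beta\le\frac34$. Define
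$$F_1=x_1-\alpha x_2,\qquad F_2=x_2-\beta x_1,\qquad F_3=x_3-x_1-x_2.$$

We first check the condition in LP at a point $x\in\mathbb R^3_+\setminus\{0\}$. If $F_3(x)=0$, then $x_3>0$ and $x_1,x_2\le x_3$. If $F_1(x)=F_2(x)=0$, then $x_1=x_2=0<x_3$, because $\alpha\beta<1$. In both cases $\alpha=\beta=\frac12$ near $x$, and the Jacobian is the P-matrix
$$\begin{pmatrix}1&-\frac12&0\\-\frac12&1&0\\-1&-1&1\end{pmatrix}.$$
Otherwise $I^F(x)$ is empty, $\{1\}$ or $\{2\}$. If $F_1(x)=0$, then either $\alpha=\frac12$ near $x$, or $x_3>0$ and $x_2\le13x_3$. In the latter case $x_1<20x_3$, so the factor $\kappa$ equals $1$ near $x$. Either way $\partial F_1/\partial x_1=1$ at $x$. The same argument applies to $F_2$.

We next verify BU on $\mathbb R^3_+$. Suppose $x\ne y$ satisfy (2), with $x_3\le y_3$.

- If $x_3>0$, this contradicts Theorem 1 and the Gale-Nikaido theorem on $\mathbb R^2_+\times(0,\infty)$.
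- If $x_3=y_3=0$, it contradicts the fact that $(F_1,F_2)$ is linear on this face, with a P-matrix as its Jacobian.
- If $x_3=0<y_3$, then $F_3(x)\ge0$ forces $x=0$. Now (2) gives $y_1\le\alpha(y)y_2$ and $y_2\le\beta(y)y_1$, so $y_1=y_2=0$. Then $F_3(y)=y_3>0$, contrary to (2).

Finally, consider the continuous curve given by $\gamma(0)=0$ and $\gamma(t)=(u(t),v(t),t)$ for $t>0$. On each interval $2^m[1.1,1.4]$, $m\in\mathbb Z$, we have $\alpha(\gamma(t))=u(t)/v(t)$ and hence $F_1(\gamma(t))=0$. At all other $t>0$, the function $u$ is locally constant. The same holds for $v$ and $F_2$, with the intervals $2^m[1.6,1.9]$. So $\gamma$ is a 3-path on every interval $[0,t]$. However,
$$F_3(\gamma(0))=0,\qquad F_3(\gamma(t))=t-u(t)-v(t)\le-3t<0.$$
Thus SC fails on every box $[0,b]$ with $b>0$. By Theorem 2, $F$ is not sign-equivalent to a continuous P-function on any such box.

Since $F(2x)=2F(x)$, each derivative of $F$ grows at most like a power of $1/\|x\|$ as $x\to0$. Multiplying $F$ by $\exp\big(-1/(x_1^2+x_2^2+x_3^2)\big)$ therefore gives a sign-equivalent $C^\infty$ function, which still satisfies the condition in LP away from the origin. For $n>3$, append the components $F_i(x)=x_i$, $i>3$. This preserves BU and the path $\gamma$, and completes the proof of Theorem 3. **Q.E.D.**
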